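# When Total Variation Minimization Recovers Clustered Labels: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse label propagation extends a few known labels to a whole graph by minimizing total variation. The main theorem of Jung, Hero, Mara and Jahromi (2016) asserts that it recovers clustered labels exactly whenever the labeled nodes "resolve" the clusters. As printed, that theorem is false, and we give a counterexample with five nodes. We then prove its conclusion under the weakest possible hypothesis on the graph, the clusters and the labeled nodes: each unlabeled part of a cluster is tied more strongly to the rest of that cluster than to the outside. This condition is necessary and sufficient. The proof consists of one step, lowering the labels that are too high, and needs no nullspace property, network flows or duality. The same step leads to the companion error bound for approximately clustered labels, with the original constant 6, which we show is optimal.

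## 1. Introduction

Many datasets come with a similarity graph but with labels for only a few of their points. If the labels are roughly constant on well-connected groups of nodes, the missing ones can be estimated by the labeling of least total variation (TV) that agrees with the known ones. Jung et al. (2016) call this sparse label propagation (SLP).

Their main theorem gives a local condition under which SLP should return a clustered labeling exactly. A companion theorem bounds the error for arbitrary labelings. Neither statement can be proved as printed, because the condition lets one strong edge pay for any number of weak ones. This paper corrects the hypothesis, keeps both conclusions intact, and gives a short direct proof.

### 1.1 Existing Work

Jung et al. (2016) argue in two stages. They pass from their local condition to a network nullspace property, which is an inequality for all signals vanishing on the labeled nodes. They then apply arguments from compressed sensing (Foucart and Rauhut, 2013; Kabanava and Rauhut, 2015). The error is in the first stage.

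Later analyses assume instead that certain network flows exist (Jung and Hulsebos, 2018; Jung et al., 2019). Jung and Hulsebos require one flow for every orientation of the edges between clusters, and give a partial converse on a chain graph. Closest to our condition is Jung (2019, Proposition 2), which counts the edges leaving subsets of a cluster in an unweighted graph. That argument converts cuts into flows by Hoffman's circulation theorem and then invokes the theorem of Jung and Hulsebos. We go from cuts to recovery directly.

Our ingredients have a long history. Minimum cuts were used for semi-supervised learning by Blum and Chawla (2001). The link between level sets of TV minimizers and cuts is classical (Chambolle, 2005; Chambolle and Darbon, 2009). Lowering a level set is a standard way to exploit that link, used for denoising in, e.g., Zhang (2026, Lemma A.2). Our condition is a weighted form, relative to the labeled nodes, of the definition of an *LS set* (Luccio and Sami, 1969; see Borgatti et al., 1990). We know of no earlier statement of the counterexample or of the exact characterization below.

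### 1.2 Contributions and Outline

Section 2 fixes the setting. Section 3 refutes the printed theorems, states the characterization of exact recovery and the error bound, and derives the nullspace and flow versions from them. Section 4 treats a chain graph and shows that the error bound is sharp. The proofs of the main results are in the appendix and use none of the cited results.

### 1.3 Notation

The indicator of a node set $\mathcal A$ is $\mathcal I_{\mathcal A}$. For disjoint node sets we write $W(\mathcal A,\mathcal B):=\sum_{i\in\mathcal A,\,j\in\mathcal B}W_{i,j}$, where $W_{i,j}$ is the edge weight and is zero for non-adjacent nodes.

## 2. The Learning Problem

Let $\mathcal G=(\mathcal V,\mathcal E,\mathbf W)$ be a finite, simple, undirected graph with positive edge weights. As in Jung et al. (2016), $\mathcal G$ is connected. The true labels form a signal $\mathbf x\in\mathbb R^{\mathcal V}$, which is observed on a nonempty sampling set $\mathcal M\subseteq\mathcal V$. With

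$$\|\mathbf z\|_{\rm TV}:=\sum_{\{i,j\}\in\mathcal E}W_{i,j}\,|z[i]-z[j]|,$$

the SLP problem is

$$\hat{\mathbf x}\in\operatorname*{arg\,min}_{\mathbf z\in\mathbb R^{\mathcal V}}\|\mathbf z\|_{\rm TV}\quad\text{subject to}\quad z[i]=x[i]\ \text{ for all } i\in\mathcal M. \tag{1}$$

A solution exists. Indeed, clipping a feasible signal to the interval spanned by the observed labels does not increase its TV, so we may minimize over a compact set.

Fix a partition $\mathcal F$ of $\mathcal V$ into clusters. A signal is *clustered* if it is constant on each cluster. The *boundary* $\partial\mathcal F$ is the set of edges joining different clusters. We split

$$\|\mathbf z\|_{\rm TV}=\|\mathbf z\|_{\rm in}+\|\mathbf z\|_{\partial}$$

into the sum over edges inside clusters and the sum over boundary edges.

## 3. When is SLP Exact?

Jung et al. (2016, Definition 1) say that $\mathcal M$ *resolves* $\mathcal F$ if every boundary edge $\{i,j\}$ admits nodes $m,n\in\mathcal M$ with $W_{m,i}\ge 2W_{i,j}$ and $W_{n,j}\ge 2W_{i,j}$. Their Theorems 2 and 3 draw the following conclusions from this hypothesis.

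**(E)** Every clustered signal $\mathbf x$ is the unique solution of (1).

**(S)** For every signal $\mathbf x$, every solution of (1) satisfies $\|\hat{\mathbf x}-\mathbf x\|_{\rm TV}\le 6\min_{\mathbf c\text{ clustered}}\|\mathbf x-\mathbf c\|_{\rm TV}$.

**Proposition 1.** *There is a graph with five nodes on which $\mathcal M$ resolves $\mathcal F$ and both (E) and (S) fail.*

*Proof.* Take the clusters $\mathcal C_1=\{m,i\}$ and $\mathcal C_2=\{j_1,j_2,j_3\}$. Give weight 2 to the edges $\{m,i\}$, $\{j_1,j_2\}$ and $\{j_2,j_3\}$, and weight 1 to the three edges $\{i,j_k\}$. Sample every node except $i$. Each endpoint of a boundary edge is joined with weight 2 to a sampled node, which even lies in its own cluster. So $\mathcal M$ resolves $\mathcal F$.

Let $\mathbf x=\mathcal I_{\mathcal C_2}$. A feasible signal with value $t$ at $i$ has TV equal to $2|t|+3|1-t|$. The only minimizer is $t=1$, whereas $x[i]=0$. Thus (E) fails, and (S) would read $5\le 0$. ∎

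The faulty step is the last inequality in the proof of Lemma 7 of Jung et al. (2016). It treats the edge $\{m,i\}$ as used once, although that edge is used once for each boundary edge at $i$. Replacing the factor 2 by a larger number $L$ does not help: change the weights 2 to $L$, and let $\mathcal C_2$ be a path of more than $L$ nodes, all joined to $i$.

The correct condition compares total weights.

**Definition 2.** An *unlabeled part* is a nonempty set $\mathcal A\subseteq\mathcal C\setminus\mathcal M$, where $\mathcal C$ is a cluster. Its inner and outer weights are

$$\operatorname{in}(\mathcal A):=W(\mathcal A,\mathcal C\setminus\mathcal A),\qquad \operatorname{out}(\mathcal A):=W(\mathcal A,\mathcal V\setminus\mathcal C).$$

**Theorem 3.** *Statement (E) holds if and only if $\operatorname{in}(\mathcal A)>\operatorname{out}(\mathcal A)$ for every unlabeled part $\mathcal A$.*

Since this is an equivalence, every valid sufficient condition for (E) implies ours. No other repair of the hypothesis can therefore give a stronger theorem. In Proposition 1, the part $\{i\}$ has inner weight 2 and outer weight 3.

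For labels that are only approximately clustered, the margin in this inequality controls the error.

**Theorem 4.** *Let $\kappa>1$, and suppose that*

$$\operatorname{in}(\mathcal A)\ge\kappa\operatorname{out}(\mathcal A)\quad\text{for every unlabeled part }\mathcal A. \tag{2}$$

*Then, for every $\mathbf x\in\mathbb R^{\mathcal V}$, every solution of (1) satisfies*

$$\|\hat{\mathbf x}-\mathbf x\|_{\rm TV}\le 2\,\frac{\kappa+1}{\kappa-1}\,\min_{\mathbf c\text{ clustered}}\|\mathbf x-\mathbf c\|_{\rm TV}. \tag{3}$$

For $\kappa=2$, this is (S). The next statement collects two local repairs of the printed theorems, together with the earlier nullspace and flow conditions.

**Corollary 5.** *Each of the following conditions implies both (E) and (S).*

- **(a)** *For every cluster $\mathcal C$ and every $i\in\mathcal C\setminus\mathcal M$, we have $W(\{i\},\mathcal C\cap\mathcal M)\ge 2W(\{i\},\mathcal V\setminus\mathcal C)$.*
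- **(b)** *$\mathcal M$ resolves $\mathcal F$, and each unsampled node lies on at most one boundary edge.*
- **(c)** *(Nullspace property, Jung et al., 2016.) Every $\mathbf u$ vanishing on $\mathcal M$ satisfies $\|\mathbf u\|_{\rm in}\ge2\|\mathbf u\|_\partial$.*
- **(d)** *(Flow condition, Jung and Hulsebos, 2018.) For each orientation of the boundary edges there is a flow, conserved at unsampled nodes, which carries $2W_e$ along each oriented boundary edge $e$ and has magnitude at most $W_e$ on every other edge $e$.*

*For (E) alone, the factor 2 in each condition may be replaced by any $\kappa>1$.*

By (b), the printed theorems are true when no unsampled node lies on two boundary edges. Two are already too many: if we delete $j_3$ in Proposition 1, every $t\in[0,1]$ gives a solution.

## 4. Examples

### 4.1 Chain graph

The first experiment of Jung et al. (2016) uses a path divided into clusters of five consecutive nodes. Edges have weight 2 inside clusters and weight 1 between them, and each cluster contains one sample. This sampling set does not resolve the partition, since an inner cluster would need samples at both its second and its fourth node.

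Condition (2) nevertheless holds with $\kappa=2$. Split an unlabeled part into maximal runs of consecutive nodes. Each run meets at most one boundary edge. On the side facing the sample, it has an edge of weight 2 to the rest of the cluster. Hence (E) and (S) hold, wherever the sample lies in each cluster.

### 4.2 Star graph

The constant in (3) is optimal for every $\kappa>1$. Take a star with unsampled centre $i$ and sampled leaves $m,m',n$, attached with weights $\kappa+1$, $\kappa-1$ and $2$, respectively. Let the clusters be $\{i,m,m'\}$ and $\{n\}$. The only unlabeled part is $\{i\}$, with inner weight $2\kappa$ and outer weight 2, so (2) holds.

Let $\mathbf x=\mathcal I_{\{m',n\}}$. A feasible signal with value $t$ at $i$ has TV equal to $(\kappa+1)(|t|+|1-t|)$. Thus $t=1$ gives a solution, and

$$\|\hat{\mathbf x}-\mathbf x\|_{\rm TV}=2(\kappa+1),\qquad \|\mathbf x-\mathcal I_{\{n\}}\|_{\rm TV}=\kappa-1.$$

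So no smaller constant is possible in (3). In particular, 6 is optimal for $\kappa=2$, even under condition (a).

## 5. Conclusions

The edge-by-edge condition of Jung et al. (2016) does not guarantee recovery. SLP recovers all clustered labelings precisely when every unlabeled part has more weight to the rest of its cluster than to other clusters. When the first weight is always at least twice the second, the error bound holds with the optimal constant 6.

## Appendix: Proofs of the Main Results

Both theorems rest on one move. Within a cluster, take the nodes above a given level and lower them together until the first of them reaches that level. Theorem 3 uses this move once, and Theorem 4 repeats it.

### Proof of Theorem 3

*Sufficiency.* Let $\mathbf x$ be clustered. Suppose that a solution $\hat{\mathbf x}$ differs from $\mathbf x$ on a cluster $\mathcal C$, where $\mathbf x$ has the value $a$. After negating both signals if necessary, the set

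$$\mathcal A:=\{i\in\mathcal C:\hat x[i]>a\}$$

is nonempty. It contains no sampled node, so it is an unlabeled part.

Lower $\hat{\mathbf x}$ on $\mathcal A$ by $\varepsilon:=\min_{i\in\mathcal A}(\hat x[i]-a)>0$. The signal remains feasible. On each edge from $\mathcal A$ to $\mathcal C\setminus\mathcal A$, the absolute difference shrinks by exactly $\varepsilon$, because the lowered end stays at least $a$ and the other end is at most $a$. On each edge from $\mathcal A$ to $\mathcal V\setminus\mathcal C$, it changes by at most $\varepsilon$. On all other edges it is unchanged. So the TV falls by at least $\varepsilon(\operatorname{in}(\mathcal A)-\operatorname{out}(\mathcal A))>0$, contradicting optimality.

*Necessity.* Let $\mathcal A\subseteq\mathcal C$ be an unlabeled part. The signal $\mathcal I_{\mathcal C\setminus\mathcal A}$ differs from the clustered signal $\mathcal I_{\mathcal C}$ but agrees with it on $\mathcal M$. So (E) gives

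$$0<\|\mathcal I_{\mathcal C\setminus\mathcal A}\|_{\rm TV}-\|\mathcal I_{\mathcal C}\|_{\rm TV}=\operatorname{in}(\mathcal A)-\operatorname{out}(\mathcal A).\qquad∎$$

### Proof of Theorem 4

We first show, by induction on the number of nonzero entries, that every $\mathbf u$ vanishing on $\mathcal M$ satisfies

$$\|\mathbf u\|_{\rm in}\ge\kappa\|\mathbf u\|_\partial. \tag{4}$$

This is clear for $\mathbf u=\mathbf 0$. Otherwise, after a change of sign, $\mathcal A=\{i\in\mathcal C:u[i]>0\}$ is an unlabeled part for some cluster $\mathcal C$. Apply the move above to $\mathbf u$, with $a=0$. The result $\mathbf u'$ vanishes on $\mathcal M$ and has fewer nonzero entries. The same count of edges, the induction hypothesis and (2) give

$$\|\mathbf u\|_{\rm in}=\|\mathbf u'\|_{\rm in}+\varepsilon\operatorname{in}(\mathcal A)\ge\kappa\big(\|\mathbf u'\|_\partial+\varepsilon\operatorname{out}(\mathcal A)\big)\ge\kappa\|\mathbf u\|_\partial .$$

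The remaining computation is the standard one from compressed sensing (Foucart and Rauhut, 2013, Section 4.2), also used by Jung et al. (2016). Put $\mathbf u=\hat{\mathbf x}-\mathbf x$. Optimality and the triangle inequality give

$$\|\mathbf x\|_{\rm in}+\|\mathbf x\|_\partial\ge\|\hat{\mathbf x}\|_{\rm TV}\ge\big(\|\mathbf u\|_{\rm in}-\|\mathbf x\|_{\rm in}\big)+\big(\|\mathbf x\|_\partial-\|\mathbf u\|_\partial\big),$$

so $\|\mathbf u\|_{\rm in}-\|\mathbf u\|_\partial\le2\|\mathbf x\|_{\rm in}$. Rearranging (4) now yields

$$(\kappa-1)\|\mathbf u\|_{\rm TV}\le(\kappa+1)\big(\|\mathbf u\|_{\rm in}-\|\mathbf u\|_\partial\big)\le2(\kappa+1)\|\mathbf x\|_{\rm in}.$$

Finally, $\|\mathbf x\|_{\rm in}=\|\mathbf x-\mathbf c\|_{\rm in}\le\|\mathbf x-\mathbf c\|_{\rm TV}$ for every clustered $\mathbf c$. ∎

### Proof of Corollary 5

Write $\kappa>1$ for the factor in the hypothesis, and let $\mathcal A\subseteq\mathcal C$ be an unlabeled part. We check (2) in each case.

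**(a)** Sum the hypothesis over $i\in\mathcal A$ and use $\mathcal C\cap\mathcal M\subseteq\mathcal C\setminus\mathcal A$.

**(b)** Suppose an unsampled node $i$ lies on the boundary edge $\{i,j\}$, and take $m\in\mathcal M$ with $W_{m,i}\ge\kappa W_{i,j}$. Then $m\ne j$. Since $i$ lies on no other boundary edge, $m$ belongs to the cluster of $i$. So (a) holds.

**(c)** Take $\mathbf u=\mathcal I_{\mathcal A}$.

**(d)** Orient all boundary edges meeting $\mathcal C$ away from $\mathcal C$. They carry $\kappa\operatorname{out}(\mathcal A)$ units of flow out of $\mathcal A$. By conservation, the same net amount enters $\mathcal A$ from $\mathcal C\setminus\mathcal A$, through edges of total capacity $\operatorname{in}(\mathcal A)$.

For $\kappa=2$, Theorem 4 now gives (S). Since $\mathcal G$ is connected and $\mathcal M$ is nonempty, some edge leaves $\mathcal A$, so $\operatorname{in}(\mathcal A)+\operatorname{out}(\mathcal A)>0$. Together with (2), this forces $\operatorname{in}(\mathcal A)>\operatorname{out}(\mathcal A)$, and Theorem 3 gives (E). ∎
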